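\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PCSP}{\mathsf{PCSP}}
\newcommand{\PTF}{\mathsf{PTF}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Pol}{\mathsf{Pol}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\AIP}{\mathsf{AIP}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
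\newcommand{\EX}{\mathop{\mathbb{E}}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\NS}{\mathbf{NS}}
\newcommand{\Sens}{\mathbf{Sens}}
\newcommand{\Sh}{\mathbf{Sh}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Conditional Dichotomy for PCSPs\\ with Polymorphisms of Sublinear Total Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decision version of finite Promise Constraint Satisfaction Problems ($\PCSP$s) whose $n$-ary polymorphisms have total influence $o(n)$ over every subset of the domain. Assuming the Rich 2-to-1 Conjecture with perfect completeness, we classify all of them. The classification consists of two unconditional results: (1) if there are polymorphisms whose influences, averaged over biased distributions, are all arbitrarily small, then the problem is solvable in polynomial time; (2) otherwise the polymorphisms satisfy the random 2-to-1 condition, which is known to imply $\NP$-hardness under the conjecture. In the Boolean case the boundary is given by Shapley values. This yields conditional dichotomies for unate polymorphisms and for Polynomial Threshold Functions of bounded degree, among other classes. The conditional dichotomy extends to polymorphisms that combine a function from a minion of sublinear total influence with a linear form over a fixed finite Abelian group.
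\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{Promise Constraint Satisfaction Problem} \cite{AGH17} is specified by a \emph{template}: a pair $(\A,\B)$ of finite relational structures of the same signature, with universes $A$ and $B$, such that there is a homomorphism $\A\to\B$. Given a structure $\X$, the problem $\PCSP(\A,\B)$ is to accept if $\X\to\A$ and to reject if $\X\not\to\B$. We consider only this decision version.

For $\A=\B$ we recover ordinary CSPs. Each of them is tractable or $\NP$-hard, as shown by Schaefer \cite{Sch78} for Boolean domains and by Bulatov \cite{Bul17} and Zhuk \cite{Zhu20} in general. For $\PCSP$s even the Boolean case is open. The guiding intuition is that a problem is hard when each of its polymorphisms has a few important coordinates, and easy otherwise. In this paper we make the intuition precise for a class of templates defined by a single analytic bound.

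\subsection{Polymorphisms and the random 2-to-1 condition}

A \emph{polymorphism} of $(\A,\B)$ is a homomorphism $f:\A^n\to\B$, and $\Pol(\A,\B)$ is the set of all polymorphisms. For $\pi:[n]\to[m]$, the \emph{minor} $f^\pi$ is defined by $f^\pi(x)=f(x\circ\pi)$, where $x\circ\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. A non-empty set of functions closed under minors is a \emph{minion}. The set $\Pol(\A,\B)$ is a minion, and it determines the complexity of the problem \cite{BBKO21}.

Hardness is usually proved by a reduction from Label Cover. A Label Cover instance is a bipartite graph with a map $\pi_{uv}$ on each edge, and a labeling $\sigma$ satisfies the edge if $\pi_{uv}(\sigma(u))=\sigma(v)$. The instance is \emph{rich 2-to-1} if, at every left vertex, the map on a random incident edge is a uniformly random 2-to-1 map $[2n]\to[n]$. The following conjecture is due to Braverman, Khot and Minzer \cite{BKM21}.

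\begin{conjecture}[Rich 2-to-1 Conjecture]\label{conj:rich}
For every $s>0$ and all sufficiently large $n$, it is $\NP$-hard to tell satisfiable rich 2-to-1 instances from those in which every labeling satisfies at most an $s$-fraction of the edges.
\end{conjecture}

A recent preprint \cite{Ope26a} gives a proof of the corresponding statement without richness. To our knowledge, Conjecture~\ref{conj:rich} itself is open. Brakensiek, Guruswami and Sandeep \cite{BGS21} were the first to apply it to $\PCSP$s, and Michno \cite{Mic25} isolated the property of polymorphisms on which their reduction rests.

\begin{condition}[Random 2-to-1 condition]
A minion $\M$ satisfies the \emph{random 2-to-1 condition} if there are constants $M,\tau>0$ and, for each $f\in\M$, a set $\Sel(f)$ of at most $M$ of its coordinates, such that every $f\in\M$ of even arity $2n$ satisfies
\[
\Pr_\pi\big[\pi(\Sel(f))\cap\Sel(f^\pi)\neq\emptyset\big]\geq\tau
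\]
for a uniformly random 2-to-1 map $\pi:[2n]\to[n]$.
\end{condition}

\begin{theorem}[Theorem 1.14 in \cite{Mic25}]\label{thm:random}
Assume the Rich 2-to-1 Conjecture. If $\Pol(\A,\B)$ satisfies the random 2-to-1 condition, then $\PCSP(\A,\B)$ is $\NP$-hard.
\end{theorem}

\subsection{Influence and the known classifications}

For $f:\{0,1\}^n\to\{0,1\}$, let $x\oplus i$ be $x$ with its $i$-th bit flipped, and let $\Pr_p$ refer to independent bits equal to $1$ with probability $p$. The \emph{total influence} of $f$ and the \emph{Shapley value} of the coordinate $i$ are
\[
\mathbf I[f]=\sum_{i=1}^n{\Pr}_{1/2}\big[f(x)\neq f(x\oplus i)\big],
\qquad
\Sh_i[f]=\int_0^1{\Pr}_p\big[f(x)\neq f(x\oplus i)\big]\,dp .
\]

Several Boolean classifications restrict the form of the polymorphisms. For monotone polymorphisms, \cite{BGS21} proved a dichotomy under Conjecture~\ref{conj:rich}, with the boundary given by Shapley values. Banakh and Kozik \cite{BK24} proved an unconditional dichotomy for linear threshold functions. Michno \cite{Mic25} did so for bounded-degree Polynomial Threshold Functions ($\PTF$s) with non-negative coefficients. For general bounded-degree $\PTF$s he proved conditional hardness when every polymorphism has an influential coordinate, and asked for an algorithm when there are no significant coordinates \cite[Question 5.3]{Mic25}.

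The closest work to ours is by Banakh and Michno \cite{BM26}. For bounded-degree $\PTF$s and for \emph{unate} functions (increasing or decreasing in each coordinate), they show that large Shapley values imply hardness under Conjecture~\ref{conj:rich}. For unate functions they also derive tractability from a sharp threshold property. They do not obtain a dichotomy for either class.

The hardness proofs of \cite{Mic25,BM26} use the fact that the functions in question have total influence $o(n)$. The algorithms in this line of work use much more: they exploit the form of the polymorphisms to find specific minors, such as threshold functions.

\subsection{Our contribution}

We show that the bound on total influence is by itself enough for a complete conditional classification.

\begin{theorem}\label{thm:boolean}
Suppose that $(\A,\B)$ is a Boolean template and that the maximum of $\mathbf I[f]$ over its $n$-ary polymorphisms is $o(n)$. Then
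\begin{enumerate}[label=(\arabic*)]
\item either $\inf_{f\in\Pol(\A,\B)}\max_i\Sh_i[f]=0$ and $\PCSP(\A,\B)$ is solvable in polynomial time, or
\item this infimum is positive and $\Pol(\A,\B)$ satisfies the random 2-to-1 condition. In this case $\PCSP(\A,\B)$ is $\NP$-hard, assuming the Rich 2-to-1 Conjecture.
\end{enumerate}
\end{theorem}

Every known sublinear bound on total influence now gives a conditional dichotomy.

\begin{corollary}\label{cor:classes}
The conclusion of Theorem~\ref{thm:boolean} holds for a Boolean template if its $n$-ary polymorphisms are
\begin{enumerate}[label=(\alph*)]
\item unate, or more generally arbitrary functions of $o(\sqrt n)$ unate functions; or
\item $\PTF$s of bounded degree, or arbitrary functions of boundedly many of them; or
\item computed by AND/OR circuits of a fixed depth $D\geq2$ and size $2^{o(n^{1/(D-1)})}$.
\end{enumerate}
\end{corollary}

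Indeed, any function of $f_1,\dots,f_k$ has total influence at most $\sum_j\mathbf I[f_j]$. Unate functions have total influence at most $\sqrt n$ \cite{OD14}, and the bounds for (b) and (c) are in \cite{HKM14,DRST14} and \cite{Bop97}. With the bound in the preprint \cite{Ope26b}, $\PTF$s of degree $o(\sqrt n)$ are covered as well. The algorithm in case (b) answers Michno's question unconditionally for the decision version, with significance measured by Shapley values.

The hypothesis of Theorem~\ref{thm:boolean} cannot simply be dropped: parity functions of odd arity have Shapley values $1$, and yet they give tractability. Our general result allows such modular counting, as well as arbitrary finite domains.

For a function $g$ on $A^n$, a distribution $\mu$ on $A$ and $U\subseteq[n]$, put
\[
\Inf^\mu_U[g]=\Pr_{x\sim\mu^n,\ a,b\sim\mu}\big[g(x^{U\to a})\neq g(x^{U\to b})\big],
\]
where $x^{U\to a}$ is $x$ with all entries in $U$ replaced by $a$. We write $\Inf_i^\mu$ when $U=\{i\}$.

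\begin{definition}[Insensitive and tame minions]\label{def:tame}
A minion $\N$ of functions $A^n\to C$, with $C$ finite, is \emph{insensitive} if there is a function $\sigma(n)=o(n)$ such that $\sum_i\Inf_i^\mu[g]\leq\sigma(n)$ whenever $g\in\N$ is $n$-ary and $\mu$ is uniform on a non-empty subset of $A$.

A minion $\M$ of functions $A^n\to B$ is \emph{tame} with \emph{modulus} $q$ if there are an insensitive minion $\N$ and an Abelian group $K$ of order $q$ such that every $n$-ary $f\in\M$ has a \emph{representation}
\[
f(x)=\varphi\Big(g(x),\ \sum_{i=1}^n\alpha_i(x_i)\Big)
\]
with $g\in\N$, $\varphi:C\times K\to B$ and \emph{coefficients} $\alpha_i\in K^A$.
\end{definition}

Insensitive minions are tame with modulus $1$. A Boolean minion is also tame if each of its members is a function of boundedly many monotone functions, bounded-degree $\PTF$s and linear forms modulo a fixed integer. Here is a short form of the general result; Theorem~\ref{thm:extended} specifies the boundary.

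\begin{theorem}\label{thm:tame}
Suppose that $(\A,\B)$ is a finite template and $\Pol(\A,\B)$ is tame. Then $\PCSP(\A,\B)$ is solvable in polynomial time, or $\Pol(\A,\B)$ satisfies the random 2-to-1 condition. Hence, assuming the Rich 2-to-1 Conjecture, the problem is in $\mathsf P$ or is $\NP$-hard.
\end{theorem}

Thus the random 2-to-1 condition is the only possible obstruction to tractability among tame templates, whether or not the conjecture holds.

The proof has three main steps. First, closure under minors turns sublinear total influence into noise stability for \emph{most} biases $\mu$. Stability for every bias is false, already for monotone functions. Second, we round a semidefinite program using a polymorphism, as in \cite{Rag08,BR15}. The marginals of one SDP solution might be exactly the exceptional biases. We therefore compute many solutions and take a random mixture, whose marginals avoid any small set of biases. Third, a new estimate on the pull-back distribution shows that a random 2-to-1 minor creates no influential coordinates. This allows us to work with an arbitrary representation of each polymorphism.

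\subsection{Organization of the paper}

Section~\ref{sec:insensitive} establishes the analytic properties of insensitive minions, and Section~\ref{sec:minors} studies their random 2-to-1 minors. In Section~\ref{sec:dichotomy} we state the boundary of the dichotomy, give the algorithm, and prove Theorems~\ref{thm:boolean} and~\ref{thm:tame}. Section~\ref{sec:future} lists open questions.

\section{Influence in insensitive minions}\label{sec:insensitive}

For a non-empty $S\subseteq A$, let $\Delta(S)$ be the simplex of distributions on $S$, equipped with the normalized Lebesgue measure. A \emph{random bias} $\mu$ is obtained by choosing a non-empty $S\subseteq A$ uniformly and then $\mu\sim\Delta(S)$. The symbols $\EX_\mu$ and $\Pr_\mu$ refer to this experiment. We write $\kappa(\mu)$ for the least positive value of $\mu$, and define the \emph{averaged influence}
\[
\Phi_U[g]=\EX_\mu\Inf^\mu_U[g].
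\]
A maximum over the empty set is $0$.

We recall some Fourier analysis on product spaces; see \cite[Chapter 8]{OD14}. Identify each $c\in C$ with the vector $e_c/\sqrt2\in\mathbb R^C$, so that distinct values are at distance $1$. Fix $\mu$ with support $S$. Every $F:S^n\to\mathbb R^C$ has an orthogonal decomposition $F=\sum_{T\subseteq[n]}F_T$ in $L^2(\mu^n)$, and we put $F^{\leq d}=\sum_{|T|\leq d}F_T$. Influence extends to such functions by
\[
\Inf^\mu_i[F]=\EX_{x,a}\norm{F(x)-F(x^{i\to a})}^2=2\sum_{T\ni i}\norm{F_T}^2 .
\]
Let $y$ arise from $x\sim\mu^n$ by resampling each entry from $\mu$ independently with probability $\eta$. The \emph{noise operator} and the \emph{noise sensitivity} are
\begin{align*}
\T_\eta g(x)&=\EX[g(y)\mid x]=\sum_T(1-\eta)^{|T|}g_T(x),\\
\NS^\mu_\eta[g]&=\Pr[g(x)\neq g(y)]=2\sum_T\big(1-(1-\eta)^{|T|}\big)\norm{g_T}^2 .
\end{align*}

\begin{lemma}\label{lem:facts}
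Suppose that $g:A^n\to C$, that $\mu$ has support $S$, and that $\eta\in(0,1)$ and $d=\lceil1/\eta\rceil$. With all quantities taken over $\mu$:
\begin{enumerate}[label=(\alph*)]
\item $\norm{g-\T_\eta g}^2\leq\NS_\eta[g]$ and $\norm{g-g^{\leq d}}^2\leq\NS_\eta[g]$;
\item $\sum_i\Inf_i[\T_\eta g]\leq1/\eta$ and $\sum_i\Inf_i[g^{\leq d}]\leq d$;
\item $\Inf_i[\T_\eta g]\leq\Inf_i[g]\leq\Inf_i[\T_\eta g]+2\NS_\eta[g]$;
\item noise applied only to a fixed set of coordinates changes $g$ with probability at most $\NS_\eta[g]$;
\item if the entries outside $U\subseteq[n]$ are fixed at random, the resulting function on $S^U$ is non-constant with probability at most $\kappa(\mu)^{-|U|-1}\sum_{i\in U}\Inf_i[g]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (a)--(d) follow by comparing the formulas above term by term, using $\norm g^2=1/2$ and $k(1-\eta)^k\leq1/\eta$. For (e), a non-constant function on $S^U$ separates two points that differ in a single coordinate $i$. Given the entries outside $U$, the experiment defining $\Inf_i[g]$ produces this pair with probability at least $\kappa(\mu)^{|U|+1}$.
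\end{proof}

\subsection{Stability from closure under minors}

We need perturbations that may also move the bias. Let $\Theta$ be a non-negative $S\times S$ matrix with zero diagonal, and let $\mu\in\Delta(S)$. Draw independent pairs $(x_i,y_i)$ such that $x_i\sim\mu$ and $\Pr[x_i=a,\,y_i=b]=\Theta(a,b)$ for $a\neq b$. Put
\[
\Sens_g(\mu,\Theta)=\Pr[g(x)\neq g(y)].
\]
If no such distribution of pairs exists, put $\Sens_g(\mu,\Theta)=1$.

The next proof adapts the random identification argument of Peres \cite{Per04}. His argument also negates variables, which a minion does not allow. Averaging over the bias takes the place of negation.

\begin{lemma}\label{lem:stability}
Suppose that $\N$ is insensitive and $\varepsilon>0$. There is $\theta_0>0$ such that
\[
\EX_{\mu\sim\Delta(S)}\Sens_g(\mu,\Theta)\leq\varepsilon
\]
for every $g\in\N$, every non-empty $S\subseteq A$, and every $\Theta$ whose entries sum to at most $\theta_0$.
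\end{lemma}

\begin{proof}
Fix $S$ with $s=|S|\geq2$, and let $g\in\N$ have arity $n$. Suppose first that $\Theta$ has just one non-zero entry $\Theta(a,b)=\theta$. Take an integer $m<1/\theta$ and a non-negative vector $h\in\mathbb R^S$ with sum $1-m\theta$. Define a random map $\pi:[n]\to[m]\sqcup S$ by sending each coordinate independently to $j\in[m]$ with probability $\theta$, and to $a'\in S$ with probability $h(a')$.

Take $j\in[m]$ and $u\in S^m$ with $u_j=a$, and let $\#u\in\mathbb Z^S$ count the letters of $u$. Evaluate $g^\pi$ with $u$ on the first $m$ variables and with the value $a'$ on each variable $a'\in S$. Then change $u_j$ to $b$. Over the choice of $\pi$, the output changes with probability exactly $\Sens_g(h+\theta\,\#u,\Theta)$.

Now consider the experiment defining $\Inf_j[g^\pi]$ over the uniform distribution on $S$. With probability $s^{-s-2}$ it gives these values to the variables in $S$ and uses the pair $(a,b)$ at $j$. Since $g^\pi\in\N$, averaging over $j$ gives
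\[
\EX_{u\in S^m:\ u_1=a}\Sens_g(h+\theta\,\#u,\Theta)\leq s^{s+2}\cdot\frac{\sigma(m+s)}{m}.
\]
Integrate over $h$. For each $u$, the map $h\mapsto h+\theta\,\#u$ is a translation. Its image lies in $\Delta(S)$ and contains every $\mu$ with all entries at least $m\theta$. Therefore
\[
\EX_{\mu\sim\Delta(S)}\Sens_g(\mu,\Theta)\leq s^{s+2}\cdot\frac{\sigma(m+s)}{m}+\Pr_{\mu\sim\Delta(S)}[\kappa(\mu)<m\theta].
\]
Given $\varepsilon'>0$, we can choose first $m$ and then $\theta_0$ so that this is at most $\varepsilon'$ for all $\theta\leq\theta_0$.

For a general $\Theta$, pass from $x$ to $y$ in fewer than $s^2$ steps. Each step treats one pair $a\neq b$ and changes the coordinates with $(x_i,y_i)=(a,b)$. It is a perturbation with one non-zero entry, applied at a bias $\mu+t\in\Delta(S)$, where $t$ depends only on $\Theta$ and the step. By translation invariance of the measure, the expectation in the statement is at most $s^2\varepsilon'+\Pr[\kappa(\mu)<\theta_0]$. This is at most $\varepsilon$ for suitable $\varepsilon'$ and $\theta_0$.
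\end{proof}

\begin{corollary}\label{cor:noise}
Suppose that $\N$ is insensitive and $\varepsilon>0$. There is $\eta\in(0,1)$ such that $\EX_{\mu\sim\Delta(S)}\NS^\mu_\eta[g]\leq\varepsilon$ for every $g\in\N$ and every non-empty $S\subseteq A$.
\end{corollary}

\begin{proof}
Let all off-diagonal entries of $\Theta$ equal $\eta$, and let $\mu\in\Delta(S)$ have all entries at least $2|A|\eta$. The step from $x_i$ to $y_i$ is then a reversible Markov chain with stationary distribution $\mu$, which stays put with probability at least $1/2$. Its operator $\mathbf M$ is thus positive semidefinite on $L^2(\mu)$, and
\[
\langle F,F-\mathbf MF\rangle=\frac\eta2\sum_{a,b\in S}(F(a)-F(b))^2\geq\eta\cdot\mathrm{Var}_\mu[F].
\]
So its eigenvalues on functions of mean zero lie in $[0,1-\eta]$. It follows that
\[
\Sens_g(\mu,\Theta)=2\big(\norm g^2-\langle g,\mathbf M^{\otimes n}g\rangle\big)\geq\NS^\mu_\eta[g].
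\]
For small $\eta$, the left-hand side has expectation at most $\varepsilon/2$ by Lemma~\ref{lem:stability}, and the excluded biases have measure at most $\varepsilon/2$.
\end{proof}

\subsection{One set of influential coordinates for most biases}

Noise stability bounds the number of influential coordinates at a given bias. We also have to rule out that these coordinates vary wildly with the bias.

\begin{proposition}\label{prop:list}
Suppose that $\N$ is insensitive. For every $\tau>0$ there is an integer $L(\tau)$ such that every $g\in\N$ has a set $J$ of at most $L(\tau)$ coordinates with
\[
\EX_\mu\,\max_{i\notin J}\Inf^\mu_i[g]\leq\tau .
\]
\end{proposition}

\begin{proof}
It suffices to treat $\mu\sim\Delta(S)$ for a fixed $S$, and then take the union of the resulting sets. Let $\varepsilon=\tau/18$, and take $\theta_0$ and $\eta$ from Lemma~\ref{lem:stability} and Corollary~\ref{cor:noise}. Call $\mu$ \emph{inner} if all its entries on $S$ are at least $\rho$, where $\rho\in(0,\theta_0]$ is so small that $\mu$ is inner with probability at least $1-\varepsilon$. Let $\mathcal B$ be the set of vectors $t\in\mathbb R^S$ with sum zero and $\norm t_1\leq\rho$.

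We first compare influences at $\mu$ and $\mu+t$, for inner $\mu$ and $t\in\mathcal B$. Let $t^+,t^-$ be the positive and negative parts of $t$. Put $\Theta_t(a,b)=t^-(a)t^+(b)/\norm{t^+}_1$, and $\Theta_0=0$. The associated pairs satisfy $y_i\sim\mu+t$ and $\Pr[x_i=y_i=a]\geq\mu(a)/2$. Hence
\[
\EX_{a\sim\mu}\Pr\big[g(x^{i\to a})\neq g(y^{i\to a})\big]\leq2\,\Sens_g(\mu,\Theta_t).
\]
Compare the values of $g$ along $x^{i\to a},y^{i\to a},y^{i\to b},x^{i\to b}$. Since $\mu\leq2(\mu+t)$, we get for every $i$
\begin{equation}\label{eq:compare}
\Inf_i^\mu[g]\leq4\,\Inf_i^{\mu+t}[g]+4\,\Sens_g(\mu,\Theta_t).
\end{equation}

Draw $\mu_1,\dots,\mu_R\sim\Delta(S)$ independently. Here $R$ is so large that, for each inner $\mu$, one of them lies in $\mu+\mathcal B$ with probability at least $1-\varepsilon$. Let $J$ consist of all $i$ such that $\Inf^{\mu_k}_i[\T_\eta g]\geq\varepsilon$ for some $k$, with $\T_\eta$ taken over $\mu_k$. By Lemma~\ref{lem:facts}(b), $|J|\leq R/(\varepsilon\eta)$.

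Given an inner $\mu$, let $\mu+t$ be the first $\mu_k$ in $\mu+\mathcal B$. Conditioned on its existence, $t$ is uniform in $\mathcal B$ and independent of $\mu$. By \eqref{eq:compare} and Lemma~\ref{lem:facts}(c),
\[
\max_{i\notin J}\Inf^\mu_i[g]\leq4\varepsilon+8\,\NS_\eta^{\mu+t}[g]+4\,\Sens_g(\mu,\Theta_t).
\]
For each $t$, the right-hand side integrates over inner $\mu$ to at most $16\varepsilon$. The two exceptional events contribute at most $2\varepsilon$. So some choice of $\mu_1,\dots,\mu_R$ gives the required set.
\end{proof}

\section{Random 2-to-1 minors create no influential coordinates}\label{sec:minors}

Throughout this section, $\pi:[2n]\to[n]$ is a uniformly random 2-to-1 map. Our goal is the following result.

\begin{proposition}\label{prop:minors}
Suppose that $\N$ is insensitive and $\delta>0$. There is an integer $L$ such that every $g\in\N$ of arity $2n$ has a set $J$ of at most $L$ coordinates with
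\[
\EX_\pi\,\EX_\mu\,\max_{p\notin\pi(J)}\Inf^\mu_p[g^\pi]\leq\delta .
\]
\end{proposition}

The preservation lemmas of \cite{Mic25,BM26} go in the opposite direction: they follow one influential coordinate of $g$ into the minor. For the uniform Boolean cube, a statement in our direction is \cite[Lemma 23]{BKM21}, which is proved using hypercontractivity on the symmetric group. Our proof needs only H\"older's inequality, and works for all alphabets and biases.

\subsection{An upper bound for the pull-back distribution}

For $x\sim\lambda^n$, the distribution of $x\circ\pi$ is called the \emph{pull-back distribution} \cite{BKM21,Mic25}. Its density with respect to $\lambda^{2n}$ is not uniformly bounded, but it is bounded in $L^{3/2}$.

\begin{lemma}\label{lem:pullback}
Suppose that $\lambda$ is a distribution on a finite set $\Sigma$ and $h:\Sigma^{2n}\to[0,1]$. Put $\bar h=\EX_{z\sim\lambda^{2n}}h(z)$ and $h_\pi=\EX_{x\sim\lambda^n}h(x\circ\pi)$. Then
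\[
\EX_\pi\big[h_\pi\big]=O\big(\bar h^{1/3}\big)
\qquad\text{and}\qquad
\EX_\pi\big[h_\pi^6\big]=O\big(\bar h^{2}\big),
\]
where the implicit constants depend only on $|\Sigma|$.
\end{lemma}

\begin{proof}
The second bound is the first one applied to the alphabet $\Sigma^6$, the distribution $\lambda^6$ and the function $h(z^{(1)})\cdots h(z^{(6)})$. We prove the first, assuming without loss of generality that $\lambda$ has full support.

Let $P_n(k)$ be the probability that $x\sim\lambda^n$ has letter counts $k=(k_a)_{a\in\Sigma}$. Both the pull-back distribution and $\lambda^{2n}$ are invariant under permutations of coordinates. So the density equals $P_n(k)/P_{2n}(2k)$ at points with letter counts $2k$, and it vanishes elsewhere. By H\"older's inequality, it suffices to show that
\begin{equation}\label{eq:moment}
\sum_kP_n(k)^{3/2}\,P_{2n}(2k)^{-1/2}=O(1).
\end{equation}
Stirling's formula gives $j!\asymp\sqrt{j+1}\,(j/e)^j$ for all $j\geq0$. Hence $P_n(k)\asymp w(k)e^{-D(k)}$ and $P_{2n}(2k)\asymp w(k)e^{-2D(k)}$, where
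\[
w(k)=\frac{\sqrt{n+1}}{\prod_a\sqrt{k_a+1}},
\qquad
D(k)=\sum_ak_a\ln\frac{k_a}{n\lambda(a)}\geq\sum_a\Big(\sqrt{k_a}-\sqrt{n\lambda(a)}\Big)^2 .
\]
The last inequality follows from $\ln r\geq2(1-r^{-1/2})$. The terms of \eqref{eq:moment} are therefore $O(w(k)e^{-D(k)/2})$.

Every $k$ has an entry that is at least $n/|\Sigma|$. This entry cancels the numerator of $w(k)$ up to a constant, and it is determined by the other entries. Summing over those entries separately, we are left to bound
\[
\sum_{j\geq0}(j+1)^{-1/2}\,e^{-(\sqrt j-s)^2/2}
\]
uniformly in $s\geq0$. For each integer $r\geq0$, the weights $(j+1)^{-1/2}$ with $r\leq\sqrt j<r+1$ add up to at most $3$. So the sum is bounded by an absolute constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minors}}

\begin{proof}
The parameters $\eta$ and $\tau$ will be chosen at the end. Let $J$ be given by Proposition~\ref{prop:list} for $\tau$. Fix $\mu$ with support $S$ and put $F=\T_\eta g$. Define functions $S^{2n}\to[0,1]$ by
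\[
h^0(z)=\norm{g(z)-F(z)}^2,
\qquad
h^i(z)=\max_{a\in S}\norm{F(z)-F(z^{i\to a})}^2\quad(i\in[2n]).
\]
Their means over $\mu^{2n}$ are at most $\NS^\mu_\eta[g]$ and $\Inf^\mu_i[F]/\kappa(\mu)$, respectively.

Suppose that $\pi^{-1}(p)=\{i,j\}$. For $x\sim\mu^n$ and $a,b\sim\mu$, let $z=x^{p\to a}\circ\pi$ and $z'=x^{p\to b}\circ\pi$. Each of them is distributed as $x\circ\pi$, and $z^{i\to b}=(z')^{j\to a}$. The triangle inequality along $g(z),F(z),F(z^{i\to b}),F(z'),g(z')$ gives
\[
\Inf^\mu_p[g^\pi]\leq4\big(2h^0_\pi+h^i_\pi+h^j_\pi\big).
\]
If $p\notin\pi(J)$, then $i,j\notin J$. By Lemma~\ref{lem:pullback} and Lemma~\ref{lem:facts}(b,c),
\[
\EX_\pi\max_{i\notin J}\,(h^i_\pi)^6
\leq O(1)\sum_{i\notin J}\frac{\Inf^\mu_i[F]^2}{\kappa(\mu)^2}
\leq\frac{O(1)}{\eta\,\kappa(\mu)^2}\,\max_{i\notin J}\Inf^\mu_i[g].
\]
Also $\EX_\pi h^0_\pi=O(\NS_\eta^\mu[g]^{1/3})$. For any $\kappa_0>0$, Jensen's inequality now bounds the expectation in the statement by
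\[
\Pr_\mu[\kappa(\mu)<\kappa_0]
+O\Big(\big(\EX_\mu\NS^\mu_\eta[g]\big)^{1/3}\Big)
+O\Big(\big(\tau/(\eta\kappa_0^2)\big)^{1/6}\Big),
\]
with constants depending only on $|A|$. Choose $\kappa_0$, then $\eta$ by Corollary~\ref{cor:noise}, and then $\tau$, so that each term is at most $\delta/3$. None of these choices depends on $g$.
\end{proof}

\section{Dichotomy for tame minions}\label{sec:dichotomy}

In a parity function every coordinate is influential, but its influence vanishes once it is identified with any other coordinate. Such coordinates should not count as important. This suggests the following definition.

\begin{definition}[Cancellable coordinate]
Fix $q\geq1$. A coordinate $i$ of an $n$-ary function $f$ is \emph{$\varepsilon$-cancellable} if there is a sequence of $\lceil1/\varepsilon\rceil$ pairwise disjoint, possibly empty, sets $D\subseteq[n]\setminus\{i\}$, each satisfying $|D|<2q$ and $\Phi_{D\cup\{i\}}[f]\leq\varepsilon$.
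\end{definition}

Taking all the sets empty shows that $i$ is $\varepsilon$-cancellable whenever $\Phi_i[f]\leq\varepsilon$.

\begin{condition}[Cancellation condition]
A minion $\M$ satisfies the \emph{$q$-cancellation condition} if for every $\varepsilon>0$ it contains a function all of whose coordinates are $\varepsilon$-cancellable.
\end{condition}

\begin{theorem}[Extended version of Theorem~\ref{thm:tame}]\label{thm:extended}
Suppose that $(\A,\B)$ is a finite template and $\Pol(\A,\B)$ is tame with modulus $q$. Then
\begin{enumerate}[label=(\arabic*)]
\item either $\Pol(\A,\B)$ satisfies the $q$-cancellation condition and $\PCSP(\A,\B)$ is solvable in polynomial time, or
\item $\Pol(\A,\B)$ fails the $q$-cancellation condition and satisfies the random 2-to-1 condition. In this case $\PCSP(\A,\B)$ is $\NP$-hard, assuming the Rich 2-to-1 Conjecture.
\end{enumerate}
\end{theorem}

The two parts follow from Propositions~\ref{prop:tractable} and~\ref{prop:hard}, together with Theorem~\ref{thm:random}. In both proofs, a \emph{class} of a representation is a maximal set of coordinates with the same coefficient. There are at most $Q=q^{|A|}$ classes.

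\subsection{The algorithm}

Let $\X$ be an instance with variable set $X$. We may assume that every variable occurs in a constraint. For a constraint $c$, let $X_c$ be its set of variables, and let $\Omega_c$ initially consist of all assignments $t:X_c\to A$ that satisfy $c$ in $\A$. Write $\Omega=\{(c,t):t\in\Omega_c\}$. Let $\mathbf e(t)$ be the vector indexed by $\{0\}\cup(X_c\times A)$ that has entry $1$ at $0$ and at each $(v,t(v))$, and entry $0$ elsewhere. We use two standard relaxations.

\begin{itemize}
\item A solution of $\SDP(\Omega)$ consists of a distribution $\lambda_c$ on each $\Omega_c$ and a positive semidefinite matrix $Y$ indexed by $\{0\}\cup(X\times A)$. For every $c$, the principal submatrix on $\{0\}\cup(X_c\times A)$ must equal $\EX_{t\sim\lambda_c}\mathbf e(t)\mathbf e(t)^{\mathsf T}$. In particular, all constraints containing $v$ induce the same \emph{marginal} $\mu_v$.
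\item A solution of $\AIP(\Omega)$ consists of integers $z_c(t)$ for $(c,t)\in\Omega$ and $z_v(a)$ for $(v,a)\in X\times A$, such that $\sum_tz_c(t)=1$ and $\sum_{t:\,t(v)=a}z_c(t)=z_v(a)$ for all $c$, $v\in X_c$ and $a$.
\end{itemize}

Exact feasibility of semidefinite programs is not known to be decidable in polynomial time. An approximate solution would not suffice for us either, because $\sigma(n)/n$ may tend to zero arbitrarily slowly. The standard ``round-or-cut'' use of the ellipsoid method avoids both problems.

\begin{lemma}\label{lem:ellipsoid}
There is a polynomial-time algorithm which, given rational linear constraints and a positive semidefiniteness constraint on a matrix of variables, either returns an exactly feasible point or correctly reports that no feasible point has all its entries in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the convex hull of the feasible $0/1$ points. Like every $0/1$ polytope, it is defined by inequalities of polynomial encoding length. For such a polytope, given by a strong separation oracle, the algorithm of \cite[Theorem 6.4.1]{GLS88} finds a point of $\mathcal P$ or declares $\mathcal P$ empty in oracle-polynomial time.

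Run this algorithm. If a query is feasible, stop and return it. Otherwise the query violates a linear constraint, or Gaussian elimination finds a rational $u$ with $u^{\mathsf T}Yu<0$. In both cases we obtain, in polynomial time, a violated inequality that is valid for $\mathcal P$. Until we stop, our answers are thus those of a strong separation oracle for $\mathcal P$. If we never stop early, the run ends with a point of $\mathcal P$, which is feasible, or with the correct statement that $\mathcal P=\emptyset$.
\end{proof}

\paragraph{Algorithm.}
\begin{enumerate}
\item For each $(c,t)\in\Omega$, apply Lemma~\ref{lem:ellipsoid} to $\SDP(\Omega)$ with the extra equation $\lambda_c(t)=1$. Delete $(c,t)$ if the report is that there is no $0/1$ point. Repeat until a whole pass deletes nothing.
\item Accept if and only if $\AIP(\Omega)$ has a solution.
\end{enumerate}

Linear systems over $\mathbb Z$ are solvable in polynomial time \cite{KB79}, so the algorithm runs in polynomial time. If $\X\to\A$, then the pairs used by a homomorphism are never deleted, and the algorithm accepts.

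The pruning follows the pattern of CLAP \cite{CZ23}, and the final step that of BLP+AIP \cite{BGWZ20}. The basic SDP was studied for $\PCSP$s in \cite{BGS23}, and it is combined with linear equations in the hybrid algorithm of Bhangale, Khot and Minzer \cite{BhKM25}.

\subsection{Tractability from the cancellation condition}

\begin{proposition}\label{prop:tractable}
Suppose that $\Pol(\A,\B)$ contains a minion that is tame with modulus $q$ and satisfies the $q$-cancellation condition. If the algorithm accepts $\X$, then $\X\to\B$.
\end{proposition}

Fix an accepted instance $\X$, the final set $\Omega$ and a solution $z$ of $\AIP(\Omega)$. We only have to show that a homomorphism exists, so all constants below may depend on $\X$. Put $\kappa=1/(2|\Omega|)$. Call a solution of $\SDP(\Omega)$ \emph{full} if $\lambda_c(t)\geq\kappa$ for all $(c,t)\in\Omega$. In a full solution, the support of $\mu_v$ is $S_v=\{t(v):t\in\Omega_c\}$ for any $c$ containing $v$, and $\kappa(\mu_v)\geq\kappa$.

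The next lemma is Raghavendra's rounding \cite{Rag08}, with the error small enough for a union bound over all constraints. Its proof is the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO10}.

\begin{lemma}\label{lem:rounding}
There is $\xi>0$ such that for every $\eta\in(0,1)$ there is $\tau>0$ with the following property. Suppose that a full solution, a finite set $I$ and functions $h_v:S_v^I\to B$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\Inf_i^{\mu_v}[h_v]\leq\tau$ for all $v\in X$ and $i\in I$;
\item $\NS_\eta^{\mu_v}[h_v]\leq\xi$ for all $v\in X$;
\item for every $c$ and independent $t_i\sim\lambda_c$, the assignment $v\mapsto h_v\big((t_i(v))_{i\in I}\big)$ violates $c$ in $\B$ with probability at most $\xi$.
\end{enumerate}
Then $\X\to\B$.
\end{lemma}

\begin{proof}
Embed $B$ in $\mathbb R^B$ as in Section~\ref{sec:insensitive}. Let $d=\lceil1/\eta\rceil$ and $P_v=h_v^{\leq d}$. Extend the constant function $1$ by functions $\chi_{v,k}$ to an orthonormal basis of $L^2(\mu_v)$. Then $P_v$ is a polynomial of degree at most $d$ in the quantities $\chi_{v,k}(x_i)$, and each monomial involves each $i$ at most once.

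Since $Y$ is positive semidefinite and $Y_{0,0}=1$, there is a Gaussian vector $(G_{v,a})$ with means $\mu_v(a)$ and second moments given by $Y$. Put $\widetilde G_{v,k}=\sum_{a\in S_v}\chi_{v,k}(a)G_{v,a}$. For each $c$, the families $(\widetilde G_{v,k})$ and $(\chi_{v,k}(t(v)))$, where $v\in X_c$ and $t\sim\lambda_c$, have the same first and second moments. Take an independent copy of the Gaussian vector for each $i\in I$, and let $\widetilde P_v$ be $P_v$ evaluated on these copies.

For each $c$, fix a smooth $\Psi_c:(\mathbb R^B)^{X_c}\to[0,1]$ with bounded derivatives of orders $1$, $2$ and $3$. We require it to vanish at the assignments satisfying $c$ in $\B$, and to equal $1$ at distance at least $1/4$ from all of them. On the inputs described in (iii), assumptions (ii) and (iii) and Lemma~\ref{lem:facts}(a) give
\[
\EX\Psi_c\big((P_v)_{v\in X_c}\big)\leq\xi+O\big(\sqrt\xi\big),
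\]
where the constant does not depend on $\eta$.

Replace the discrete families by the Gaussian ones, one $i\in I$ at a time. At step $i$ write $P_v=P'_v+P''_v$, where $P''_v$ collects the monomials involving $i$, and expand $\Psi_c$ around $(P_v')_v$. The terms of order at most two have the same expectation before and after the replacement. The remainders are $O(\sum_v\EX\norm{P''_v}^3)$. Hypercontractivity \cite[Section 3]{MOO10} bounds the $L^3$ norm of a degree-$d$ polynomial in these discrete and Gaussian families by $O_{d,\kappa}(1)$ times its $L^2$ norm. So step $i$ costs $O_{d,\kappa}(\sum_v\Inf_i[P_v]^{3/2})$. By (i) and Lemma~\ref{lem:facts}(b), all steps together cost $O_{d,\kappa}(\sqrt\tau)$.

Choosing first $\xi$, and then $\tau$ depending on $\eta$, we get $\sum_c\EX\Psi_c((\widetilde P_v)_{v\in X_c})<1$. So for some outcome of the Gaussians every $\Psi_c$ is less than $1$. Each $\widetilde P_v$ is then within $1/4$ of a unique element of $B$, and these elements satisfy all constraints.
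\end{proof}

It remains to build the functions $h_v$ from one polymorphism. We will cancel its few exceptional coordinates. We will also reserve a few coordinates of negligible influence in $g$, and use them to steer the linear form to the value prescribed by $z$.

\begin{proof}[Proof of Proposition~\ref{prop:tractable}]
Let $\M$ be the minion in the statement, with $\N$ and $K$ as in Definition~\ref{def:tame}.

\medskip\noindent\textbf{A random full solution.}
The last pass of the algorithm provides, for each $(c,t)\in\Omega$, a solution of $\SDP(\Omega)$ with $\lambda_c(t)=1$. Mix these solutions with weights $w$, chosen uniformly among the probability vectors on $\Omega$ with all entries at least $\kappa$. The mixture is a full solution.

The affine map $w\mapsto\mu_v$ takes the simplex of all probability vectors onto $\Delta(S_v)$, because its image contains the point mass at every $a\in S_v$. The vector $w$ is uniform on a full-dimensional polytope in that simplex. Hence $\mu_v$ has a bounded density on $\Delta(S_v)$. Consequently there is $\Lambda\geq1$ such that $\EX_wF(\mu_v)\leq\Lambda\,\EX_\mu F(\mu)$ for all $v$ and all measurable $F\geq0$. Put $\Gamma=5\Lambda|X|$. By Markov's inequality and a union bound, for any four such functions $F_1,\dots,F_4$ there is a full solution with
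\begin{equation}\label{eq:markov}
F_j(\mu_v)\leq\Gamma\cdot\EX_\mu F_j(\mu)\qquad\text{for all }v\in X\text{ and }j\leq4 .
\end{equation}

\medskip\noindent\textbf{Parameters.}
Take $\xi$ from Lemma~\ref{lem:rounding}. Take $\eta$ from Corollary~\ref{cor:noise} with error $\xi/(2\Gamma)$, and then $\tau$ from Lemma~\ref{lem:rounding}. Let $L(\cdot)$ be as in Proposition~\ref{prop:list}, and put $N=q|\Omega|$. To each integer $k\geq1$ associate the numbers
\begin{gather*}
\ell=L\Big(\frac{\tau}{2\Gamma}\Big)+Qk,\qquad
m=2q\ell+QN,\qquad
\zeta=\frac{\min(\xi,\tau)}{4(\ell+|X|+2)},\\
\tau'=\frac{\zeta\kappa^{m+1}}{\Gamma m},\qquad
k^+=\ell+m+L(\tau')>k .
\end{gather*}
Let $k_0=1$ and $k_{j+1}=k_j^+$. Choose $\varepsilon>0$ so that $1/\varepsilon>k^+$ and $\Gamma\ell\varepsilon\leq\zeta\kappa^m$ for each $k\in\{k_0,\dots,k_Q\}$.

Take an $n$-ary $f\in\M$ all of whose coordinates are $\varepsilon$-cancellable, and a representation $(\varphi,g,\alpha)$ of it. One of the $Q+1$ intervals $(k_j,k_{j+1}]$, $0\leq j\leq Q$, contains the size of no class. Fix $k=k_j$ and the associated numbers. Every class is then \emph{small}, of size at most $k$, or \emph{large}, of size greater than $k^+$.

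\medskip\noindent\textbf{Splitting the coordinates.}
Apply Proposition~\ref{prop:list} to $g$ with $\tau/(2\Gamma)$ and with $\tau'$, obtaining sets $J_0$ and $J'$. Let $J$ be the union of $J_0$ and all small classes, so that $|J|\leq\ell$.

For each $i\in J$ in turn, choose a set $D_i$ with $|D_i|<2q$ and $\Phi_{U_i}[f]\leq\varepsilon$, where $U_i=D_i\cup\{i\}$. We require $D_i$ to avoid $J$, $J'$ and the earlier sets. This is possible because there are more than $k^+$ pairwise disjoint candidates and at most $k^+$ forbidden coordinates.

In each large class $\gamma$, choose a set $W_\gamma$ of $N$ coordinates outside $J\cup J'\cup\bigcup_iD_i$. Let $E$ be the union of all sets $D_i$ and $W_\gamma$. Then $|E|\leq m$ and $E\cap(J\cup J')=\emptyset$. Put $I=[n]\setminus E$ and $Z=I\setminus J$. Every coordinate of $Z$ lies in a large class. Let $Z_\gamma$ be the part of $Z$ in the class $\gamma$, and let $n_\gamma=|Z_\gamma|+N$.

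By \eqref{eq:markov}, there is a full solution such that for every $v$
\begin{equation}\label{eq:four}
\begin{aligned}
\NS_\eta^{\mu_v}[g]&\leq\xi/2, &\qquad \max_{i\notin J}\Inf_i^{\mu_v}[g]&\leq\tau/2,\\
\max_{i\notin J'}\Inf_i^{\mu_v}[g]&\leq\zeta\kappa^{m+1}/m, &\qquad \sum_{i\in J}\Inf^{\mu_v}_{U_i}[f]&\leq\zeta\kappa^m .
\end{aligned}
\end{equation}
Call $x\in S_v^I$ \emph{stable} if $g$ takes the same value on all extensions of $x$ in $S_v^n$. By Lemma~\ref{lem:facts}(e) and the third bound in \eqref{eq:four}, a tuple $x\sim\mu_v^I$ is stable with probability at least $1-\zeta$.

\medskip\noindent\textbf{Completions.}
A \emph{completion} of $x\in S_v^I$ is an extension $\hat x\in S_v^n$ such that
\begin{itemize}
\item $\hat x$ is constant on each $U_i$, and
\item for each large class $\gamma$, each $a\in S_v$ occurs on $Z_\gamma\cup W_\gamma$ a number of times congruent to $n_\gamma z_v(a)$ modulo $q$.
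\end{itemize}
Completions exist. Indeed, the second requirement prescribes a residue $r_a\in\{0,\dots,q-1\}$ for the number of occurrences of $a$ on $W_\gamma$. We have $\sum_ar_a\leq N$, and $\sum_{a\in S_v}z_v(a)=1$ gives $\sum_ar_a\equiv n_\gamma-|Z_\gamma|=N\pmod q$. So we can write each $a$ exactly $r_a$ times and fill the rest of $W_\gamma$ with a single letter.

Fix a completion $\hat x$ of every $x$, so that its entries on the sets $W_\gamma$ depend only on the entries of $x$ on $Z$. Define $h_v(x)=f(\hat x)$.

Since $q$ annihilates $K$, the value of the linear form on any completion of $x$ depends only on $v$ and on the entries of $x$ on $J$. This has two consequences.
\begin{enumerate}[label=(\Alph*)]
\item If $x$ is stable, then $f$ equals $h_v(x)$ on every completion of $x$.
\item If $x,x'$ are stable, agree on $J$, and $h_v(x)\neq h_v(x')$, then $g$ separates every extension of $x$ from every extension of $x'$ in $S_v^n$.
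\end{enumerate}

\medskip\noindent\textbf{The hypotheses of Lemma~\ref{lem:rounding}.}
For $i\in Z$, (B) gives $\Inf_i^{\mu_v}[h_v]\leq\Inf_i^{\mu_v}[g]+2\zeta\leq\tau$. For $i\in J$, the chosen completion of $x^{i\to a}$ is $\hat x^{U_i\to a}$. The map $x\mapsto\hat x$ is injective, and $\mu_v^n(\hat x)\geq\kappa^m\mu_v^I(x)$. Therefore
\[
\Inf_i^{\mu_v}[h_v]\leq\kappa^{-m}\,\Inf^{\mu_v}_{U_i}[f]\leq\zeta\leq\tau ,
\]
which proves (i).

For (ii), apply the noise first to the coordinates of $J$, one at a time, and then to $Z$. By (B) and Lemma~\ref{lem:facts}(d),
\[
\NS^{\mu_v}_\eta[h_v]\leq\ell\zeta+\NS^{\mu_v}_\eta[g]+2\zeta\leq\xi .
\]

For (iii), draw $(t_i)_{i\in I}$ from $\lambda_c$. The construction of completions works equally well with the alphabet $\Omega_c$ and the integers $z_c(t)$, and it extends this tuple to $(t_i)_{i\in[n]}\in\Omega_c^n$. By the equations of $\AIP(\Omega)$, for each $v\in X_c$ the tuple $(t_i(v))_{i\in[n]}$ is a completion of $(t_i(v))_{i\in I}$. As $f$ is a polymorphism, its values on these completions satisfy $c$ in $\B$. By (A), they are the values of the functions $h_v$, except with probability at most $|X|\zeta\leq\xi$.

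Lemma~\ref{lem:rounding} now gives $\X\to\B$.
\end{proof}

\subsection{Failure of cancellation implies the random 2-to-1 condition}

\begin{proposition}\label{prop:hard}
Suppose that $\M$ is tame with modulus $q$ and fails the $q$-cancellation condition. Then $\M$ satisfies the random 2-to-1 condition.
\end{proposition}

A function has many representations, and the one we pick for $f^\pi$ need not be related to the one we pick for $f$. We therefore select two kinds of coordinates: a bounded set read off from a representation, and one coordinate whose defining property does not mention representations.

\begin{proof}
There is $\varepsilon>0$ such that every $f\in\M$ has a coordinate $i(f)$ that is not $\varepsilon$-cancellable. Choose $\kappa_0\in(0,1)$ with $\Pr_\mu[\kappa(\mu)<\kappa_0]\leq\varepsilon/2$. Let $L$ be given by Proposition~\ref{prop:minors} for $\delta=\varepsilon\kappa_0^{2q+1}/(16q)$, and put $R=L+1+2q\lceil1/\varepsilon\rceil$. Finally, take $k$ so large that a binomial variable with $\lfloor k/(4Q)\rfloor$ trials and success probability $1/(2Q)$ is less than $R$ with probability at most $1/(4Q)$.

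If $f$ has odd arity, put $\Sel(f)=\{i(f)\}$. If $f$ has arity $2n$, fix a representation $(\varphi,g,\alpha)$ and the set $J$ that Proposition~\ref{prop:minors} gives for $g$. Call a class \emph{rare} if it has fewer than $k$ elements. Let $\Sel(f)$ be the union of $\{i(f)\}$, $J$ and all rare classes. Then $|\Sel(f)|\leq1+L+Qk$.

Fix $f$ of arity $2n$. We show that $i(f^\pi)\in\pi(\Sel(f))$ with probability at least $1/2$. This is clear if all classes are rare. Otherwise let $\gamma_0$ be the coefficient of a largest class. We identify two events, each of probability at least $3/4$.

\medskip\noindent\textbf{Small influences.}
By Markov's inequality, with probability at least $3/4$ we have $\EX_\mu\max_{p\notin\pi(J)}\Inf^\mu_p[g^\pi]\leq4\delta$. In that case, Lemma~\ref{lem:facts}(e) shows that every $U\subseteq[n]\setminus\pi(J)$ with $|U|\leq2q$ satisfies
\begin{equation}\label{eq:small}
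\Phi_U[g^\pi]\leq\frac\varepsilon2+\kappa_0^{-2q-1}\cdot2q\cdot4\delta=\varepsilon .
\end{equation}

\medskip\noindent\textbf{Many pairs of each kind.}
If $\pi^{-1}(p)=\{i,j\}$, call the multiset $\{\alpha_i,\alpha_j\}$ the \emph{kind} of $p$. Let $\gamma$ be the coefficient of a class that is not rare, so that $k\leq2n$. Repeat the following step $\lfloor k/(4Q)\rfloor$ times: pick a coordinate of this class whose partner under $\pi$ is not yet known, and reveal its partner. At each step, at least $2n/Q-k/(2Q)\geq n/Q$ of the possible partners have coefficient $\gamma_0$. So each step finds a pair of kind $\{\gamma,\gamma_0\}$ with conditional probability at least $1/(2Q)$. By the choice of $k$ and a union bound, with probability at least $3/4$ there are at least $R$ coordinates of kind $\{\gamma,\gamma_0\}$ for every non-rare $\gamma$, including $\gamma_0$.

\medskip
Suppose that both events occur, and let $p\notin\pi(\Sel(f))$. Then $p$ has kind $\{\gamma,\gamma'\}$, where neither class is rare. Form a set $D$ from $q-1$ coordinates of kind $\{\gamma,\gamma_0\}$, another $q-1$ of kind $\{\gamma',\gamma_0\}$, and one more of kind $\{\gamma_0,\gamma_0\}$. By the choice of $R$, there are $\lceil1/\varepsilon\rceil$ pairwise disjoint such sets avoiding $\pi(J)\cup\{p\}$.

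The representation of $f$ induces a representation of $f^\pi$, with the function $g^\pi$ and with the two coefficients in each pair added. On $U=D\cup\{p\}$ the new coefficients sum to
\[
\gamma+\gamma'+(q-1)(\gamma+\gamma_0)+(q-1)(\gamma'+\gamma_0)+2\gamma_0=q(\gamma+\gamma'+2\gamma_0)=0 .
\]
So the linear form takes the same value on $x^{U\to a}$ for all $a$, and \eqref{eq:small} gives $\Phi_U[f^\pi]\leq\Phi_U[g^\pi]\leq\varepsilon$. Thus every $p\notin\pi(\Sel(f))$ is $\varepsilon$-cancellable in $f^\pi$. The coordinate $i(f^\pi)$ is not, so it lies in $\pi(\Sel(f))\cap\Sel(f^\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boolean}}

Without modular counting the boundary simplifies, over every finite domain.

\begin{theorem}\label{thm:insensitive}
Suppose that $(\A,\B)$ is a finite template and $\Pol(\A,\B)$ is insensitive. If $\inf_{f\in\Pol(\A,\B)}\max_i\Phi_i[f]=0$, then $\PCSP(\A,\B)$ is solvable in polynomial time. Otherwise $\Pol(\A,\B)$ satisfies the random 2-to-1 condition.
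\end{theorem}

\begin{proof}
If the infimum is $0$, then the $1$-cancellation condition holds and Proposition~\ref{prop:tractable} applies. Otherwise there is $\delta>0$ such that every polymorphism $f$ has a coordinate $i(f)$ with $\Phi_{i(f)}[f]\geq2\delta$. Let $\Sel(f)$ consist of $i(f)$ and, for even arity, the set $J$ from Proposition~\ref{prop:minors}. By Markov's inequality, $i(f^\pi)\notin\pi(J)$ with probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
For a Boolean function, the influences over the uniform distribution sum to $\mathbf I[f]/2$, so $\Pol(\A,\B)$ is insensitive. Moreover,
\[
\Phi_i[f]=\frac23\int_0^1p(1-p)\,{\Pr}_p\big[f(x)\neq f(x\oplus i)\big]\,dp .
\]
Hence $\Phi_i[f]\leq\Sh_i[f]\leq2\beta+3\Phi_i[f]/\beta$ for every $\beta\in(0,1/2]$. So $\inf_f\max_i\Sh_i[f]$ vanishes exactly when $\inf_f\max_i\Phi_i[f]$ does. It remains to apply Theorems~\ref{thm:insensitive} and~\ref{thm:random}.
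\end{proof}

\section{Conclusions and future research}\label{sec:future}

For every finite template with a tame polymorphism minion, one fixed algorithm solves the decision problem, or the random 2-to-1 condition holds. We were not able to remove the Rich 2-to-1 Conjecture from the step between that condition and $\NP$-hardness. In particular, our results do not replace the unconditional hardness theorems of \cite{BK24,Mic25}. A positive answer to the following question would make all our dichotomies unconditional.

\begin{question}
Does the random 2-to-1 condition imply $\NP$-hardness for finite templates without any conjecture?
\end{question}

Our rounding uses a polymorphism whose arity we do not control. It proves that a homomorphism exists, but does not find one efficiently.

\begin{question}
Which of the tractable problems in Theorem~\ref{thm:boolean} are also tractable in the search version?
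\end{question}

Finally, under the conjecture, a counterexample to the Boolean dichotomy must have polymorphisms of total influence $\Omega(n)$ in infinitely many arities $n$. Moreover, this sensitivity cannot be explained by linear forms over a fixed finite group, in the sense of Definition~\ref{def:tame}. This points to the next case to consider.

\begin{question}
Does Theorem~\ref{thm:tame} remain true if the linear forms in Definition~\ref{def:tame} are replaced by polynomials of bounded degree over $K$?
\end{question}

\begin{thebibliography}{BGWZ20}
\small

\bibitem[AGH17]{AGH17} P. Austrin, V. Guruswami, J. H\aa stad. $(2+\varepsilon)$-Sat is NP-hard. \emph{SIAM J. Comput.} 46(5), 2017.

\bibitem[BBKO21]{BBKO21} L. Barto, J. Bul\'in, A. Krokhin, J. Opr\v{s}al. Algebraic approach to promise constraint satisfaction. \emph{J. ACM} 68(4), 2021.

\bibitem[BGS21]{BGS21} J. Brakensiek, V. Guruswami, S. Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. \emph{ICALP}, 2021.

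\bibitem[BGS23]{BGS23} J. Brakensiek, V. Guruswami, S. Sandeep. SDPs and robust satisfiability of promise CSP. \emph{STOC}, 2023. arXiv:2211.08373.

\bibitem[BGW\v{Z}20]{BGWZ20} J. Brakensiek, V. Guruswami, M. Wrochna, S. \v{Z}ivn\'y. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. \emph{SIAM J. Comput.} 49(6), 2020.

\bibitem[BhKM25]{BhKM25} A. Bhangale, S. Khot, D. Minzer. On approximability of satisfiable $k$-CSPs: V. \emph{STOC}, 2025. arXiv:2408.15377.

\bibitem[BK24]{BK24} D. Banakh, M. Kozik. Injective hardness condition for PCSPs. \emph{LICS}, 2024. arXiv:2405.10774.

\bibitem[BKM21]{BKM21} M. Braverman, S. Khot, D. Minzer. On rich 2-to-1 games. \emph{ITCS}, 2021.

\bibitem[BM26]{BM26} D. Banakh, K. Michno. Boolean PCSPs through the lens of Fourier analysis. arXiv:2604.22742, 2026.

\bibitem[Bop97]{Bop97} R. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.} 63(5), 1997.

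\bibitem[BR15]{BR15} J. Brown-Cohen, P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598, 2015.

\bibitem[Bul17]{Bul17} A. Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS}, 2017.

\bibitem[C\v{Z}23]{CZ23} L. Ciardo, S. \v{Z}ivn\'y. CLAP: A new algorithm for promise CSPs. \emph{SIAM J. Comput.} 52(1), 2023.

\bibitem[DRST14]{DRST14} I. Diakonikolas, P. Raghavendra, R. Servedio, L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. \emph{SIAM J. Comput.} 43(1), 2014.

\bibitem[GLS88]{GLS88} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[HKM14]{HKM14} P. Harsha, A. Klivans, R. Meka. Bounding the sensitivity of polynomial threshold functions. \emph{Theory of Computing} 10, 2014.

\bibitem[KB79]{KB79} R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.} 8(4), 1979.

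\bibitem[Mic25]{Mic25} K. Michno. On Boolean PCSPs with polynomial threshold polymorphisms. arXiv:2509.26248, 2025.

\bibitem[MOO10]{MOO10} E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171(1), 2010.

\bibitem[OD14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Ope26a]{Ope26a} OpenAI. Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math, 2026.

\bibitem[Ope26b]{Ope26b} OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.

\bibitem[Per04]{Per04} Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem[Rag08]{Rag08} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.

\bibitem[Sch78]{Sch78} T. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.

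\bibitem[Zhu20]{Zhu20} D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67(5), 2020.

\end{thebibliography}
\end{document}
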